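# An Exponential Degree Hierarchy for Convex Polynomial Cuts in Mixed 0–1 Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $d\ge1$ we give mixed 0–1 linear programs, with $n$ variables and polynomial encoding length, whose integrality gap is closed by polynomially many convex polynomial cuts of degree $d+1$, while branch-and-cut with cuts and disjunctions of degree at most $d$ needs $2^{\Omega(n)}$ steps. Our cuts are convex on the bounding box, and each is certified by a linear program. The lower bound permits nonconvex cuts, arbitrary real coefficients and unlimited reuse of cuts. It assumes that no variables are added and that each step involves at most $n^c$ polynomials, where the constant $c$ is fixed before the programs are chosen. The programs have continuous variables and randomly chosen coefficients with polynomially many bits. We deduce that our convex quadratic cuts can be exponentially stronger than the cuts of any fixed degree generated by the procedures of Stubbs and Mehrotra.

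**AMS Subject Classification:** 90C11, 90C25, 90C57, 03F20

**Key words:** Mixed integer programming, Convex polynomial cuts, Lift-and-project, Branch-and-cut, Proof complexity

## 1. Introduction

Our subject is the mixed 0–1 convex program

$$\left.\begin{array}{ll}\text{minimize}& g_0(x,y)\\ \text{subject to}& g_i(x,y)\le0,\quad i=1,\dots,N,\\ &x\in\{0,1\}^p,\quad y\in[-L,L]^m,\end{array}\right\}\tag{1}$$

in $n=p+m$ variables, with $g_0$ linear and the other $g_i$ convex. In the programs that we construct, every $g_i$ is affine.

Stubbs and Mehrotra [19] extended the lift-and-project method of Balas, Ceria and Cornuéjols [1] to (1). They then showed how to generate convex quadratic cuts and convex polynomial cuts of higher degree [20]. They expected such cuts to be valuable, but found no practical example in which branch-and-cut benefited from them. Other nonlinear cuts have been developed since; see [14]. A convex cut is an intersection of valid half-spaces, so any advantage that it has must lie in the number of cuts needed. This raises two questions. Can convex cuts shorten branch-and-cut substantially? Is there a degree beyond which nothing more is gained?

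For linear cuts, exponential lower bounds go back to Pudlák [15] and Dash [6]. Dadush and Tiwari [5] gave one for branching without cuts on a compact mixed formulation. Gläser and Pfetsch [8] proved a bound of $2^{\Omega(n^{1/6-\epsilon})}$ for general disjunctions on pure 0–1 programs. Sheshadri [17] recently proved an exponential bound for the semidefinite cuts of Lovász and Schrijver [13], with reuse of cuts allowed. In these bounds the retained inequalities are linear.

Grigoriev, Hirsch and Pasechnik [9] showed that nonconvex inequalities of bounded degree can be exponentially stronger than Gomory–Chvátal cuts. The lower bounds for polynomial inequalities in [2, 3, 7] concern either rank or tree-like proofs, in which a cut must be derived again each time it is used.

We show that every increase of the degree by one can reduce the number of steps from $2^{\Omega(n)}$ to a polynomial (Theorem 5.5). The exponent is optimal up to a constant factor, since enumerating $x$ takes $2^{O(n)}$ steps. The short proofs use convex cuts from disjunctions on single variables, and no branching. The lower bound covers every sound inference on degree-$d$ inequalities in the original variables, provided that it involves at most a prescribed polynomial number of them. It relies on continuous variables and large coefficients.

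Section 2 defines branch-and-cut proofs and works through an example. Section 3 gives a linear program for generating convex polynomial cuts. In Section 4 we construct the programs and solve them with cuts of degree $d+1$. The lower bound for degree $d$ occupies Section 5. In Section 6 we show that the cuts of [20] are subject to the lower bound for degree one.

### 1.1. NOTATION

We write $[B]=\{1,\dots,B\}$ and $z=(x,y)$. The *box* is $[0,1]^p\times[-L,L]^m$, and $\mathcal D=\{0,1\}^p\times[-L,L]^m$. Cuts are written as $f\ge0$, so a cut is convex if $f$ is concave on the box. Signs take the values $-,0,+$.

Put $r_j=x_j(1-x_j)$. If $\sigma$ assigns 0–1 values to some of the $x_j$, then $f|_\sigma$ is the result of substituting them in $f$, and

$$\operatorname{dist}(x,\sigma)=\sum_{j:\sigma_j=0}x_j+\sum_{j:\sigma_j=1}(1-x_j).$$

## 2. Branch-and-cut proofs

### 2.1. BACKGROUND

A lower bound on the optimal value of (1) is established by adding a *cutoff* $g_0\le\gamma$ and showing that no feasible point remains. We use a generous model for this.

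A *condition of degree $d$* is a Boolean combination of inequalities $f(z)\ge0$, where the $f$ are real polynomials of degree at most $d$. A *branch-and-cut proof of degree $d$* is a finite rooted tree in which every node except the root is labeled by such a condition. The conditions *available* at a node are the constraints, the variable bounds, the cutoff, and the labels on the path from the root to that node. Each node designates some available conditions as its *premises*, subject to one requirement:

> Every point of $\mathcal D$ that satisfies the premises satisfies the label of at least one child.

Thus a node with one child adds a cut, a node with several children branches, and a leaf is pruned. A cut may be used by any number of later nodes.

The *size* of the proof is its number of nodes. Its *width* is the largest number of polynomials that occur, at one node, in the premises and the labels of the children. Some limit on width is necessary, since a single node could otherwise take all the constraints as premises and declare them inconsistent.

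Polynomial width accommodates the usual rules. Suppose that a cut is certified by an identity of fixed degree, built from products of earlier inequalities, squares, and the equations $r_j=0$. By Carathéodory's theorem it needs only $n^{O(1)}$ premises. The same holds if there is one such certificate for each of polynomially many terms of a disjunction. This covers split cuts, lift-and-project cuts, and cuts from a fixed level of the Sherali–Adams or Lasserre hierarchy. By Helly's theorem, a node with an empty convex relaxation needs only $n+1$ premises. Note also that a second-order cone constraint is a condition of degree 2, and a linear matrix inequality of order $d$ is a condition of degree $d$.

### 2.2. HOW NONLINEAR CUTS HELP: AN EXAMPLE

Minimize $y_1+y_2$ over $x\in\{0,1\}^2$ and $y\in[-1,1]^2$ subject to

$$y_1\ge0,\qquad y_1\ge x_1+x_2-1,\qquad y_2\ge-x_1,\qquad y_2\ge-x_2.$$

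The optimal value is $0$ and the relaxation has value $-1/2$. Put $r=r_1+r_2$, and consider the convex inequalities

$$y_1-x_1x_2+r/2\ge0,\qquad y_2+x_1x_2+r/2\ge0.$$

On each of the hyperplanes $x_1=0$ and $x_1=1$, each of them is the sum of an original constraint and $r/2\ge0$. Adding the two gives $y_1+y_2+r_1+r_2\ge0$. A disjunction on $x_1$ removes $r_1$, and one on $x_2$ removes $r_2$, leaving $y_1+y_2\ge0$.

The nonlinear cuts carry the term $x_1x_2$ unchanged until it cancels. With one such term, branching would do as well. In Section 4 we arrange many terms so that every balanced division of the continuous variables leaves a constant fraction of them uncancelled.

## 3. Convex polynomial cuts from a linear program

For $d\ge2$, let $\mathcal F_d$ be the cone of polynomials

$$f=\sum_{A\subseteq[p],\,|A|\le d}\alpha_A\prod_{j\in A}x_j+\sum_{v=1}^m\beta_vy_v+\sum_{j=1}^p\mu_jr_j$$

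whose coefficients satisfy

$$2\mu_j\ge\sum_{A\ni j}(|A|-1)\,|\alpha_A|,\qquad j=1,\dots,p.\tag{2}$$

This cone contains all affine functions. Convexification by multiples of $r_j$ goes back to Hammer and Rubin [10].

Let $f_1\ge0,\dots,f_s\ge0$ be the current inequalities. We call $f\ge0$ a *lift-and-project cut of degree $d$ on $x_j$* if $f\in\mathcal F_d$ and there are $w_i^b\ge0$ for which the polynomial identities

$$f|_{x_j=b}=w_0^b+\sum_{i=1}^sw_i^b\,f_i|_{x_j=b},\qquad b=0,1,\tag{3}$$

hold. For affine functions this is the cut of [1]. The inequality $r_j\ge0$ is such a cut, with all multipliers zero. So is any nonnegative combination of current inequalities from $\mathcal F_d$.

PROPOSITION 3.1. *A lift-and-project cut is convex on the box, and holds at every point of $\mathcal D$ that satisfies the current inequalities.*

*Proof.* Validity follows from (3). The diagonal entry of the Hessian of $f$ in row $x_j$ is $-2\mu_j$. On the box, the absolute values of the other entries of that row sum to at most the right side of (2). The rows for $y$ vanish. Hence the Hessian is negative semidefinite. □

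To separate a point $\bar z$ of the box, one minimizes $f(\bar z)$ subject to (2), (3) and $\sum_{i,b}w_i^b\le1$. For fixed $d$ this is a linear program with a number of variables and constraints polynomial in $n$ and $s$.

## 4. Programs solved by cuts of degree $d+1$

Fix $d\ge1$. There is a constant $h\in(0,1]$ such that, for every large even $m$, some cubic graph on $m$ vertices has at least $3h|U|$ edges leaving each vertex set $U$ with $|U|\le m/2$ [4]. Let $k$ be a positive multiple of 3, and replace every edge by $k/3$ parallel edges. This gives a $k$-regular multigraph $(V,E)$ with $q=km/2$ edges, in which

$$\text{at least }hk|U|\text{ edges leave }U\quad\text{whenever }|U|\le m/2.\tag{4}$$

The use of expanders to hide a cancellation follows Urquhart [21]. Orient the edges, and let $\delta_e\in\mathbb Z^V$ be $1$ at the head of $e$, $-1$ at its tail, and $0$ elsewhere. Put

$$B=\left\lceil(11/h)^d\,12^{1/h}\right\rceil,\qquad\mathcal A=[B]^{d+1}.$$

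There is a continuous variable $y_v$ for each vertex, and a binary variable $x_{e,i,b}$ for each $e\in E$, $i\in[d+1]$ and $b\in[B]$. Hence

$$n=(d+1)Bq+m\le3dBq.\tag{5}$$

Given coefficients $\theta=(\theta_{e,\beta})_{e\in E,\,\beta\in\mathcal A}$, define the vector

$$u(\theta,x)=\sum_{e\in E}\Big(\sum_{\beta\in\mathcal A}\theta_{e,\beta}\prod_{i=1}^{d+1}x_{e,i,\beta_i}\Big)\,\delta_e.$$

Its coordinates $u_v$ are multilinear of degree $d+1$ in $x$, and they sum to zero. The coordinate $u_v$ depends only on the set $I_v$ of the $(d+1)Bk$ binary variables belonging to edges at $v$.

Let $L$ be an integer with $|u_v|\le L$ at all binary points. The program $P(\theta)$ is

$$\left.\begin{array}{ll}\text{minimize}&\sum_{v\in V}y_v\\ \text{subject to}&y_v-u_v|_\sigma+2L\operatorname{dist}(x,\sigma)\ge0,\quad v\in V,\ \sigma\in\{0,1\}^{I_v},\\&(x,y)\in\mathcal D.\end{array}\right\}\tag{6}$$

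It has $N=m\,2^{(d+1)Bk}$ linear constraints, of the kind used in the integer L-shaped method [12]. On $\mathcal D$ they say precisely that $y\ge u(\theta,x)$. The optimal value is therefore $0$.

THEOREM 4.1. *The inequality $\sum_vy_v\ge0$ can be derived from (6) by at most $2N+4n$ lift-and-project cuts of degree $d+1$, each using at most two earlier inequalities. For integral $\theta$, the coefficients and multipliers have bit length polynomial in $n$ and the bit lengths of $\theta$ and $L$.*

*Proof.* First derive every $r_j\ge0$. By repeated addition derive $R_v=\sum_{j\in I_v}r_j\ge0$ for every $v$. Each binary variable lies in exactly two of the sets $I_v$, so at most $3p$ cuts have been used.

Order each $I_v$. For an assignment $\sigma$ to an initial segment of $I_v$, let

$$f_{v,\sigma}=y_v-u_v|_\sigma+2L\operatorname{dist}(x,\sigma)+\mu R_v,\qquad\text{where }\mu=d\sum_{e,\beta}|\theta_{e,\beta}|.$$

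These polynomials belong to $\mathcal F_{d+1}$. If $\sigma$ assigns all of $I_v$, then $f_{v,\sigma}$ is a constraint plus $\mu R_v$. Otherwise let $x_j$ be the next variable, and let $\sigma b$ extend $\sigma$ by $x_j=b$. The polynomials $f_{v,\sigma}$ and $f_{v,\sigma b}$ agree on the hyperplane $x_j=b$. Thus $f_{v,\sigma}\ge0$ is a cut on $x_j$ obtained from $f_{v,\sigma0}$ and $f_{v,\sigma1}$. With at most $2N$ cuts we reach $y_v-u_v+\mu R_v\ge0$ for every $v$.

Adding these inequalities takes at most $m$ cuts and gives

$$\sum_vy_v+2\mu\sum_{j=1}^pr_j\ge0.$$

Since $r_j$ vanishes on both hyperplanes $x_j=b$, a cut on $x_j$ deletes the term in $r_j$. After $p$ such cuts only $\sum_vy_v\ge0$ remains. The total is at most $2N+4p+m$, and the claim on bit length is visible from the formulas. □

## 5. A lower bound for cuts of degree $d$

We place clusters of test points very close to the optimal solutions $(x,u(\theta,x))$. Each test point meets the cutoff and violates only constraints at one vertex. To distinguish many points of a cluster, a polynomial has to reflect many of the coefficients $\theta_{e,\beta}$. We show that in degree $d$ this is possible for only an exponentially small fraction of the clusters.

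Until The proof of Theorem 5.4 is complete, *polynomial* bounds mean $n^{O(1)}$, with constants that depend only on $d$. A polynomial with integer coefficients is *small* if its degree, and the logarithm of the sum of the absolute values of its coefficients, are polynomially bounded.

### 5.1. TEST POINTS

For $a\in\mathcal A^E$, let $x(a)$ be the binary vector with $x_{e,i,b}=1$ exactly when $b$ is the $i$th entry of $a_e$. Then

$$u(\theta,x(a))=\sum_e\theta_{e,a_e}\delta_e.\tag{7}$$

Let $\Xi$ be the hyperplane $\{\xi\in\mathbb R^V:\sum_v\xi_v=-1\}$, and put $Z=dm4^q$. For $\zeta\in[Z]^V$ and $v\in V$, let $\xi^v(\zeta)$ be the point of $\Xi$ that agrees with $\zeta$ outside coordinate $v$. Given $\eta>0$, the *test points* are

$$z(a,\zeta,v)=\big(x(a),\ u(\theta,x(a))+\eta\,\xi^v(\zeta)\big).\tag{8}$$

The number $T$ of triples $(a,\zeta,v)$ is $2^{O(n^2)}$. Once $\theta$ and $\eta$ are fixed, we take $L$ large enough that all test points lie in $\mathcal D$.

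Every test point has $\sum_wy_w=-\eta$. Since $\zeta>0$, the point $z(a,\zeta,v)$ satisfies all constraints of (6) that belong to vertices other than $v$.

We first show that arbitrary real polynomials can be replaced by polynomials whose coefficients depend algebraically on the data.

LEMMA 5.1. *There is a set $\mathcal G\subset\mathbb Z[\theta,\eta,z]$ of $2^{n^{O(1)}}$ small polynomials, each of degree at most $d$ in $z$, with the following property. For all real values of $\theta$ and $\eta$, and every real polynomial $f(z)$ of degree at most $d$, there is a $G\in\mathcal G$ such that $G(\theta,\eta,\cdot)$ and $f$ have the same sign at every test point.*

*Proof.* Let $D=\binom{n+d}{d}$. Let $A$ be the $T\times D$ matrix of the monomials of degree at most $d$, evaluated at the test points. Its entries, and therefore its minors, are small polynomials in $(\theta,\eta)$.

Fix real values of the parameters. Let $A'$ consist of a maximal independent set of columns of $A$, say $\rho$ of them. The vector of values of $f$ is $A'\varphi$ for some $\varphi\in\mathbb R^\rho$. Consider the cone of all $\varphi'$ such that each entry of $A'\varphi'$ is zero or has the sign of the corresponding entry of $A'\varphi$. This cone is polyhedral and pointed, so $\varphi$ is a positive combination of at most $\rho$ of its extreme rays.

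Each extreme ray lies in the kernel of $\rho-1$ independent rows of $A'$. It is therefore generated by the vector of signed maximal minors of those rows, or by its negative. Let $\varphi''$ be the sum of these generators. No cancellation can occur in any entry, so $A'\varphi''$ and $A'\varphi$ have the same signs.

Regard the minors in $\varphi''$ as polynomials in $(\theta,\eta)$, and use them as the coefficients of $G$. Then $G$ is determined by a set of columns together with at most $D$ signed lists of fewer than $D$ rows. There are $2^{n^{O(1)}}$ such choices. □

### 5.2. ACTIVE EDGES

Now treat $\theta$, $\eta$ and $\xi\in\Xi$ as indeterminates, eliminating one coordinate of $\xi$. For $G\in\mathcal G$ and $a\in\mathcal A^E$, put

$$F_{G,a}(\theta,\eta,\xi)=G\big(\theta,\eta,\ x(a),\ u(\theta,x(a))+\eta\xi\big).$$

This is a small polynomial. If it is nonzero, write it as

$$F_{G,a}=\eta^j\big(F^0_{G,a}(\theta,\xi)+\eta F^1_{G,a}(\theta,\eta,\xi)\big),\qquad F^0_{G,a}\ne0.\tag{9}$$

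Otherwise put $F^0_{G,a}=F^1_{G,a}=0$. Let $\partial_e$ denote differentiation with respect to $\xi$ in the direction $\delta_e$, which is parallel to $\Xi$. We say that $e$ is *active for* $(G,a)$ if $\partial_eF^0_{G,a}$ is not the zero polynomial.

The next lemma is the point at which degree $d$ differs from degree $d+1$. Its use of the dimension of a space of products is related to the method of Shoup and Smolensky [18].

LEMMA 5.2. *Let $e_1,\dots,e_t$ be distinct edges, and let $G_1,\dots,G_t\in\mathcal G$, not necessarily distinct. For uniformly random $a\in\mathcal A^E$,*

$$\Pr\big[e_i\text{ is active for }(G_i,a)\text{ for all }i\big]\le\binom{n+dt}{dt}B^{-(d+1)t}.$$

*Proof.* Fix $G$ and $a$ with $F=F_{G,a}\ne0$, and let $\hat z=(x(a),u(\theta,x(a))+\eta\xi)$. By (7) and the chain rule,

$$\frac{\partial F}{\partial\theta_{e,\beta}}=\frac{\partial G}{\partial\theta_{e,\beta}}(\hat z)+\mathbf 1[a_e=\beta]\,\delta_e\cdot\nabla_yG(\hat z),\qquad\partial_eF=\eta\,\delta_e\cdot\nabla_yG(\hat z).$$

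With $j$ as in (9), the polynomial $\partial F/\partial\theta_{e,\beta}$ is divisible by $\eta^j$. Hence

$$\eta\,\frac{\partial G}{\partial\theta_{e,\beta}}(\hat z)\equiv-\eta^j\,\mathbf 1[a_e=\beta]\,\partial_eF^0\pmod{\eta^{j+1}}.\tag{10}$$

Let $W\subseteq\mathcal A^t$ be the set of tuples $(a_{e_1},\dots,a_{e_t})$ as $a$ ranges over the event in the lemma. It suffices to show that $|W|\le\binom{n+dt}{dt}$.

For each $\omega\in W$, choose a corresponding $a^\omega$ in the event. Let $\hat z^\omega$ be the associated point, and let $j_i(\omega)$ be the exponent in (9) for $(G_i,a^\omega)$. For $\omega'\in W$ define

$$\Pi_{\omega'}(z)=\prod_{i=1}^t\frac{\partial G_i}{\partial\theta_{e_i,\omega'_i}}(z).$$

This is a polynomial of degree at most $dt$ in $z$, over the field $\mathbb Q(\theta,\eta,\xi)$.

Consider the square matrix with entries $\Pi_{\omega'}(\hat z^\omega)$, and multiply row $\omega$ by $\eta^{\,t-\sum_ij_i(\omega)}$. By (10), the resulting entries are polynomials, and at $\eta=0$ they equal

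$$(-1)^t\,\mathbf 1[\omega=\omega']\prod_{i=1}^t\partial_{e_i}F^0_{G_i,a^\omega}.$$

The product is nonzero because all the $e_i$ are active. The matrix is therefore nonsingular, and the $\Pi_{\omega'}$ are linearly independent. They lie in a space of dimension $\binom{n+dt}{dt}$. □

We now choose the data. Random integers serve in place of indeterminates, as in [11, 16].

LEMMA 5.3. *There are an integer vector $\theta^*$ and a positive integer $1/\eta^*$, both of polynomial bit length, with the following property. For all $G\in\mathcal G$ and all $(a,\zeta,v)$, if $F^0_{G,a}(\cdot,\xi^v(\zeta))$ is a nonzero polynomial in $\theta$, then*

$$\operatorname{sign}F_{G,a}(\theta^*,\eta^*,\xi^v(\zeta))=\operatorname{sign}F^0_{G,a}(\theta^*,\xi^v(\zeta)).\tag{11}$$

*Proof.* At most $|\mathcal G|T$ nonzero polynomials in $\theta$ are involved. Let $K$ be a positive polynomial bound on their degrees. Draw the entries of $\theta^*$ independently and uniformly from $[2K|\mathcal G|T]$. By the Schwartz–Zippel lemma [16], with probability at least $1/2$ none of these polynomials vanishes at $\theta^*$. Their values are then nonzero integers.

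Because the $F_{G,a}$ are small, $|F^1_{G,a}(\theta^*,\eta,\xi^v(\zeta))|\le2^{n^{O(1)}}$ uniformly for $0<\eta\le1$. Take $1/\eta^*$ larger than this bound and apply (9). □

### 5.3. THE DEGREE HIERARCHY

THEOREM 5.4. *Every branch-and-cut proof of degree $d$ and width at most $2^{k/2}$ for $P(\theta^*)$, with cutoff $\sum_vy_v\le-\eta^*$, has size at least $2^{q-1}$. This remains true if the requirement at each node is imposed only on the test points.*

*Proof.* Suppose that a smaller proof exists. For each polynomial $f$ in it, choose $G_f\in\mathcal G$ by Lemma 5.1. For a node $\nu$, let $\mathcal S_\nu$ be the set of polynomials in its premises and in the labels of its children. Choose $a\in\mathcal A^E$ and $\zeta\in[Z]^V$ independently and uniformly.

For each $f$, delete from $(V,E)$ the edges that are active for $(G_f,a)$. Call the resulting components the *$f$-components*. Let $K_f$ be the $f$-component with more than $m/2$ vertices, or the empty set if there is none. We consider two events at $\nu$.

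*First event: $\bigcap_{f\in\mathcal S_\nu}K_f$ is empty.* Order $\mathcal S_\nu$. For each vertex $v$, let $f_v$ be the first polynomial with $v\notin K_{f_v}$. Classify the vertices according to $f_v$ and the $f_v$-component containing $v$. Every class has at most $m/2$ vertices. By (4), at least $hkm/2=hq$ edges join different classes.

Let $e$ be such an edge, with ends $v$ and $w$, where $f_v$ is no later than $f_w$. If $f_v=f_w$, the ends lie in different $f_v$-components by the definition of the classes. Otherwise $w\in K_{f_v}$ and $v\notin K_{f_v}$. In both cases $e$ is active for $(G_{f_v},a)$.

Put $t=\lceil hq\rceil$. There are at most $(2^{k/2})^m=2^q$ maps $v\mapsto f_v$. There are at most $3^q$ ways to select $t$ edges and one end of each. By (5),

$$\binom{n+dt}{dt}\le\Big(\mathrm e\,\frac{n+dt}{dt}\Big)^{dt}\le(11B/h)^{dt}.$$

Lemma 5.2 and the choice of $B$ now bound the probability of the first event by

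$$6^q\Big(\frac{(11/h)^d}{B}\Big)^t\le6^q\,12^{-q}=2^{-q}.$$

*Second event: for some $f\in\mathcal S_\nu$ and $v\in V$, the polynomial $F^0_{G_f,a}$ is nonzero but $F^0_{G_f,a}(\cdot,\xi^v(\zeta))$ is zero.* Fix $a$, $f$ and $v$ with $F^0_{G_f,a}\ne0$. Some monomial in $\theta$ has as its coefficient a nonzero polynomial on $\Xi$, of degree at most $d$. The $\xi_w$ with $w\ne v$ are free coordinates on $\Xi$, so this coefficient vanishes at $\xi^v(\zeta)$ with probability at most $d/Z$. The second event thus has probability at most $2^{k/2}md/Z\le2^{-q}$.

There are fewer than $2^{q-1}$ nodes, so we can fix $(a,\zeta)$ such that neither event occurs at any node. Write $z^v=z(a,\zeta,v)$. For every $f\in\bigcup_\nu\mathcal S_\nu$ and every $v$, Lemmas 5.1 and 5.3 give

$$\operatorname{sign}f(z^v)=\operatorname{sign}F^0_{G_f,a}(\theta^*,\xi^v(\zeta)).$$

If $F_{G_f,a}=0$, both sides are zero.

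Suppose that $v$ and $w$ are joined by an edge $e$ that is not active for $(G_f,a)$. Then $\xi^v(\zeta)-\xi^w(\zeta)$ is a multiple of $\delta_e$, and $F^0_{G_f,a}$ is constant in that direction. Consequently $f(z^v)$ has the same sign for all $v\in K_f$. Denote this sign by $s(f)$. It depends on $f$ alone, and not on the node at which $f$ is used.

Call a condition *accepted* if it is true when each of its polynomials $f$ is given the sign $s(f)$. Every constraint, bound or cutoff used as a premise is accepted: it holds at $z^v$ for all but at most one $v$, and $|K_f|\ge2$.

Now let $\nu$ be a node such that all labels on the path to $\nu$ are accepted. Choose $v\in\bigcap_{f\in\mathcal S_\nu}K_f$. At $z^v$, every $f\in\mathcal S_\nu$ has sign $s(f)$. Thus $z^v$ satisfies the premises of $\nu$, and hence the label of some child. That label is accepted too. Starting at the root, we obtain an infinite path in a finite tree, which is impossible. □

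THEOREM 5.5. *For every $d\ge1$ there is an $\epsilon>0$ with the following property. For every $c\ge1$ there are mixed 0–1 linear programs with arbitrarily large numbers $n$ of variables, integer data of encoding length $n^{O(1)}$, and optimal value $0$, such that:*

1. *The optimal value of the continuous relaxation is raised to $0$ by $n^{O(1)}$ convex lift-and-project cuts of degree $d+1$. Each has polynomial encoding length and is derived from at most two earlier inequalities.*
2. *Every branch-and-cut proof of degree $d$ and width at most $n^c$ that the optimal value exceeds $-1$ has size at least $2^{\epsilon n}$.*

*The exponents in $n^{O(1)}$ depend on $d$ and $c$. If the bound $n^c$ is replaced by any constant, then $O(n)$ constraints and $O(n)$ cuts suffice.*

*Proof.* For large even $m$, let $k$ be the least positive multiple of 3 with $2^{k/2}\ge n^c$. Since $n=\Theta(km)$, we have $k=O(\log m)$ and $N=n^{O(1)}$. For constant width take $k$ constant, so that $N=O(n)$.

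Use the program $P(\theta^*/\eta^*)$, obtained from $P(\theta^*)$ by multiplying $y$ and $L$ by $1/\eta^*$. This scaling preserves degrees and turns the cutoff into $\sum_vy_v\le-1$. Part 1 is Theorem 4.1. Part 2 follows from Theorem 5.4 and (5), with $\epsilon=1/(6dB)$. □

Taking $d=2$ shows that convex cubic cuts can be exponentially stronger than all quadratic and second-order cone cuts of the prescribed width. Also, the scaled test points are integral. Part 2 therefore remains true if $y$ is declared integer and the proof may exploit this.

## 6. Cuts obtained from lifted relaxations

The cuts of [20] are nonlinear, but they use the current relaxation only through its valid linear inequalities. We show that this places them at the first level of the hierarchy.

Fix $\ell\ge1$, and let $\psi(z)$ be the vector of the $D_\ell=\binom{n+\ell}{\ell}$ monomials of degree at most $\ell$. A polynomial $f$ of degree at most $\ell$ can be written as $\bar f\circ\psi$ with $\bar f$ linear. For a closed convex subset $C$ of the box, put

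$$\mathcal R(C)=\bigcap_{H\supseteq C}\operatorname{conv}\psi(\mathcal D\cap H),$$

where $H$ ranges over closed half-spaces. Call $f\ge0$ a *linearly generated cut* for $C$ if $f$ is concave on the box and $\bar f\ge0$ on $\mathcal R(C)$.

The cuts in [20, Section 4] are of this kind. They are nonnegative combinations of polynomials, each of which is nonnegative on $\mathcal D\cap H$ for a single half-space $H\supseteq C$.

The other cuts of [20] arise by substituting monomials into a linear inequality valid for an iterated lifting $M^{\ell-1}(C)$; here we rescale the box to the unit cube. The operator $M$ depends on its argument only by requiring certain affine images to lie in the homogenization of that set. It therefore commutes with intersections of compact convex sets. Hence $M^{\ell-1}(C)$ is the intersection, over $H\supseteq C$, of the liftings of $H\cap\text{box}$. Each of these is convex and contains the lift of every point of $\mathcal D\cap H$. So these cuts are linearly generated as well.

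THEOREM 6.1. *For every fixed $\ell$ there are mixed 0–1 linear programs, with $n$ variables and polynomial encoding length, whose integrality gap is closed by polynomially many convex quadratic lift-and-project cuts, and on which the following method needs $2^{\Omega(n)}$ cuts and branchings to prove optimality. The method adds linearly generated cuts of degree at most $\ell$ for its current relaxation, branches on two-term linear disjunctions valid on $\mathcal D$, and prunes by infeasibility or bound.*

*Proof.* Take the programs of Theorem 5.5 with $d=1$ and $c=2\ell+2$. View a run of the method as a tree, with the cutoff added at the leaves so that their relaxations are empty. We convert it into a proof of degree one and of the same size, which meets the requirement of Section 2.1 on the test points.

Consider a cut $f\ge0$ for a relaxation $C$. The convex hull of the vectors $\psi(z)$, over the test points $z$ that violate the cut, is compact and disjoint from $\mathcal R(C)$. By Helly's theorem, there are at most $D_\ell+1$ half-spaces containing $C$ such that every test point in their intersection satisfies the cut. Replace the cut by the conjunction of these half-spaces. Do this for every cut.

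Let $H$ be one of the half-spaces chosen for $C$. The convex hull of the test points outside $H$ is compact and disjoint from $C$. By Helly's theorem again, at most $n+1$ of the convex constraints defining $C$ imply $H$ on the test points. Each of them is either linear or is implied on the test points by its replacement. Likewise, $n+1$ constraints suffice at each leaf.

The new proof has width $O(nD_\ell^2)$, which is at most $n^{2\ell+2}$ for large $n$. Theorem 5.4 applies. □

The difference between the two kinds of cuts is visible in (3). There an earlier cut is used as a polynomial, so its nonlinear terms can cancel against those of another cut.

## 7. Conclusions

For mixed 0–1 programs, convex polynomial cuts can reduce the work of branch-and-cut from exponential to polynomial, and each additional degree can do so again. The cuts needed for this are certified by linear programs. On the programs of Theorem 6.1, the gain cannot be obtained from cuts that use the relaxation only through supporting hyperplanes.

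These results have three limitations. They concern cuts in the original variables; with a new variable for each monomial of $u$, linear cuts solve (6). They establish that short sequences of cuts exist, and give no general rule for selecting them. Finally, the lower bound needs a tolerance that is exponentially small relative to the range of the continuous variables. Our argument does not decide whether the same hierarchy holds for pure 0–1 programs.

## References

1. Balas, E., Ceria, S. and Cornuéjols, G. (1993), A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Mathematical Programming*, 58: 295–324.
2. Beame, P., Huynh, T. and Pitassi, T. (2010), Hardness amplification in proof complexity. *Proceedings of STOC*, 87–96.
3. Beame, P., Pitassi, T. and Segerlind, N. (2007), Lower bounds for Lovász–Schrijver systems and beyond follow from multiparty communication complexity. *SIAM Journal on Computing*, 37: 845–869.
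4. Bollobás, B. (1988), The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9: 241–244.
5. Dadush, D. and Tiwari, S. (2020), On the complexity of branching proofs. *Proceedings of the 35th Computational Complexity Conference*.
6. Dash, S. (2005), Exponential lower bounds on the lengths of some classes of branch-and-cut proofs. *Mathematics of Operations Research*, 30: 678–700.
7. de Rezende, S.F., Engström, D., Ghannane, Y. and Risse, K. (2026), Superpolynomial length lower bounds for tree-like semantic proof systems with bounded line size. arXiv:2604.28172.
8. Gläser, M. and Pfetsch, M.E. (2023), Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320.
9. Grigoriev, D., Hirsch, E.A. and Pasechnik, D.V. (2002), Complexity of semialgebraic proofs. *Moscow Mathematical Journal*, 2: 647–679.
10. Hammer, P.L. and Rubin, A.A. (1970), Some remarks on quadratic programming with 0–1 variables. *Revue Française d'Informatique et de Recherche Opérationnelle*, 4: 67–79.
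11. Heintz, J. and Schnorr, C.P. (1980), Testing polynomials which are easy to compute. *Proceedings of STOC*, 262–272.
12. Laporte, G. and Louveaux, F.V. (1993), The integer L-shaped method for stochastic integer programs with complete recourse. *Operations Research Letters*, 13: 133–142.
13. Lovász, L. and Schrijver, A. (1991), Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization*, 1: 166–190.
14. Modaresi, S., Kılınç, M.R. and Vielma, J.P. (2016), Intersection cuts for nonlinear integer programming: convexification techniques for structured sets. *Mathematical Programming*, 155: 575–611.
15. Pudlák, P. (1997), Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62: 981–998.
16. Schwartz, J.T. (1980), Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27: 701–717.
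17. Sheshadri, K. (2026), Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471.
18. Shoup, V. and Smolensky, R. (1997), Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, 6: 301–311.
19. Stubbs, R.A. and Mehrotra, S. (1999), A branch-and-cut method for 0–1 mixed convex programming. *Mathematical Programming*, 86: 515–532.
20. Stubbs, R.A. and Mehrotra, S. (2002), Generating convex polynomial inequalities for mixed 0–1 programs. *Journal of Global Optimization*, 24: 311–332.
21. Urquhart, A. (1987), Hard examples for resolution. *Journal of the ACM*, 34: 209–219.
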